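\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ac}{\mathsf{AC}^0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Pen}{\mathrm{Pen}}
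\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Constant-Depth Circuits under Unknown Shallow Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant-depth circuits can be learned in quasipolynomial time under product distributions and, by recent work, under many high-temperature graphical models. These results approximate the circuit by a low-degree polynomial in the observed coordinates. Once the data has hidden variables such a polynomial need not exist, even for a single OR gate.

We prove that $\ac$ is agnostically learnable in quasipolynomial time under \emph{every} distribution that an $\ac$ circuit can sample. The learner receives independent examples and nothing else: it does not know the sampler, cannot run it, and never sees its random bits. The same algorithm works for arbitrary hidden Markov models, for mixtures of polynomially many product distributions, and for spin systems on graphs of polynomial growth whose Glauber dynamics mixes in polylogarithmic time, with no condition on pinnings. The algorithm is a sum-of-squares relaxation of empirical risk minimization. Its analysis rests on a new proof of the Linial--Mansour--Nisan theorem, which needs only bounded independence and can be carried out in sum-of-squares of logarithmic degree.
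\end{abstract}

\section{Introduction}

Linial, Mansour and Nisan \cite{LMN} showed that, under the uniform distribution, every $\ac$ circuit is close to a polynomial of polylogarithmic degree. Regression over such polynomials, the \emph{low-degree algorithm}, therefore learns $\ac$ in quasipolynomial time, and it does so even when the labels are arbitrary \cite{KKMS}. The weak point of this theorem has always been the assumption on the inputs. It was extended to product distributions in \cite{FJS,BOW}, and Kanade and Mossel \cite{KM} proposed extending it to distributions sampled by rapidly mixing Markov chains. Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} recently carried out much of this program. They proved that the low-degree algorithm learns $\ac$ under Ising models with bounded interactions, provided that a Poincar\'e inequality holds under every pinning.

The authors of \cite{CGMV} also describe a larger goal: general-purpose algorithms that succeed on a wide range of naturally generated distributions without being told the distribution. One way to make this precise is to restrict the process that produces the data.
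\begin{center}
\parbox{0.82\textwidth}{\centering\emph{If the inputs are generated from independent random bits by a simple process, can we learn without knowing the process or seeing the bits?}}
\end{center}
There is a good reason to hope so. Suppose that $X=S(Z)$, where the \emph{seed} $Z$ is uniform and the \emph{sampler} $S$ is in $\ac$. For any $f\in\ac$, the composition $f\circ S$ is close to a low-degree polynomial in $Z$. So a small basis for the whole class exists. The difficulty is that the learner cannot evaluate it. Earlier work uses this observation when the sampler has an efficient inverter that recovers a seed from $X$ \cite{FJS,BCKRS,CGMV1,FYYZ}. In general there is no such inverter, since under standard assumptions one-way functions exist even in $\mathsf{NC}^0$ \cite{AIK}. Learning the generative model first is no easier, as hidden Markov models already encode noisy parities \cite{MR}. Nor can we fall back on polynomials in $X$: under some hidden Markov models, approximating OR requires degree $\Omega(\sqrt n)$ (Proposition~\ref{prop:fails}).

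We show that the answer is nevertheless yes. Let $\ac(s,d)$ be the class of functions on $\{0,1\}^n$ computed from literals by at most $s$ unbounded fan-in AND and OR gates in depth $d$. We assume throughout that $s\ge n\ge2$ and $0<\eps<1/2$. For a distribution of examples $(X,Y)\in\{0,1\}^n\times\{0,1\}$, write $\err(H)=\Pr[H(X)\ne Y]$ and $\opt=\min_{f\in\ac(s,d)}\err(f)$.

\begin{theorem}[Learning under unknown samplers]\label{thm:samplers}
There is an algorithm that takes $s,d,\eps$ and independent examples $(X,Y)$, runs in time
\[
\exp\big(\log^{O(d^2)}(s/\eps)\big),
\]
and has the following guarantee. If $X$ is distributed as the output of some circuit of size $s$ and depth $d$ on at most $s$ uniform bits, then with probability at least $0.9$ it returns a hypothesis $H$ with $\err(H)\le\opt+\eps$.
\end{theorem}

Here and below, the time bound also covers the number of examples and the evaluation of $H$. Under cryptographic assumptions, quasipolynomial time is necessary already for uniform inputs \cite{Kha}. The proof uses only one property of the sampler, and uses it only approximately.

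\begin{definition}\label{def:gen}
A distribution $\mu$ on $\{0,1\}^n$ is \emph{$(m,k,\gamma)$-generated} if $X\sim\mu$ can be coupled with a uniform $Z\in\{\pm1\}^m$ so that, for each $i$, some real polynomial $p_i$ of degree at most $k$ satisfies $\E[(X_i-p_i(Z))^2]\le\gamma$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ for which the following holds with
\[
\gamma=\exp\big(-(C\log s)^{d+1}\log(1/\eps)\big).
\]
There is an algorithm that takes $s,d,\eps$, integers $m,k\ge1$ and independent examples $(X,Y)$, and runs in time
\[
\exp\big((k\log 2m)^3\log^{O(d^2)}(s/\eps)\big).
\]
If the law of $X$ is $(m,k,\gamma)$-generated, then with probability at least $0.9$ it returns $H$ with $\err(H)\le\opt+\eps$.
\end{theorem}

Definition~\ref{def:gen} involves no Markov property, no lower bound on marginals and no decay of correlations. It is preserved when coordinates are hidden. Table~\ref{tab:models} lists families that satisfy it with polylogarithmic $k$. The fourth row answers the question of Kanade and Mossel for $\ac$ on graphs of polynomial growth: polylogarithmic mixing time of the continuous-time dynamics suffices by itself.

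\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.31\linewidth}p{0.34\linewidth}p{0.28\linewidth}@{}}
\toprule
Distribution & Earlier results & This paper\\
\midrule
Outputs of $\ac$ samplers & with an efficient inverter \cite{FJS,BCKRS,CGMV1,FYYZ} & every sampler\\
Mixtures of products & few components \cite{BOW} & polynomially many components\\
Hidden Markov models, latent models of bounded treewidth & no general result known to us & all parameters\\
Spin systems on graphs of polynomial growth & strong spatial mixing \cite{CGMV1}; Ising with pinned Poincar\'e \cite{CGMV} & polylogarithmic mixing time\\
Glauber dynamics on such graphs, run for polylogarithmic time & no general result known to us & every temperature\\
\bottomrule
\end{tabular}
\caption{Families under which Theorem~\ref{thm:main} learns $\ac$ agnostically in quasipolynomial time. One algorithm handles all rows. Section~\ref{sec:apps} has the formal statements.}
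\label{tab:models}
\end{table}

The algorithm makes no attempt to model the distribution. It writes down the equations saying that an unknown circuit is evaluated correctly on the examples, and minimizes the training error over their sum-of-squares relaxation. The seeds appear only in the analysis, through the following result.

\begin{theorem}[Certified Fourier concentration; informal, see Theorem~\ref{thm:sos}]\label{thm:sos-intro}
Consider a finite set of inputs, each carrying a seed. Suppose that the seeds are polylogarithmically-wise independent over this set, and that every input coordinate is close to a polynomial of polylogarithmic degree in the seed. Then sum-of-squares of degree $O(\log s)$ proves, from the circuit equations on these inputs alone, that the output of the circuit is also close to such a polynomial.
\end{theorem}

A semidefinite program respects every low-degree proof, including proofs whose coefficients depend on data that the algorithm never saw. Its solutions are thus confined to a neighborhood of a low-dimensional space, and they cannot overfit. As a by-product, the algorithm can certify that its hypothesis is nearly optimal (Corollary~\ref{cor:test}).

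Our results do not contain those of \cite{CGMV}. We do not know whether all their models, such as the Sherrington--Kirkpatrick model, satisfy Definition~\ref{def:gen} with small $k$. They also treat halfspaces and other classes that we do not, and their exponent is $O(d)$ where ours is $O(d^2)$.

\subsubsection*{AI Methodology}
This paper was written by an AI system, with \cite{CGMV} as its starting point. It has not been refereed.

\section{Technical Overview}

\noindent\textbf{Notation.} On polynomials in $z\in\{\pm1\}^m$, with characters $\chi_S(z)=\prod_{i\in S}z_i$, we use the degree operator $N\chi_S=|S|\chi_S$ and the noise operator $T_t=e^{-tN}$. We set $\partial_U\chi_S=\chi_{S\setminus U}$ if $U\subseteq S$, and $\partial_U\chi_S=0$ otherwise. The tuple $(\partial_Ug)_{|U|=u}$ is written $\nabla^ug$. The symbol $\log$ denotes the binary logarithm.

\subsection{Why not use the switching lemma?}
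Random restrictions compare the values of a circuit at many nearby seeds. A quasipolynomial sample typically contains no two nearby seeds, so the relaxation has no variables for such a comparison. What the sample does retain is the algebra of low-degree polynomials. After a slight reweighting its seeds have exactly the low moments of the uniform distribution. We can then define a truncated noise operator $\T=T_\delta\Pi_K$ on the sample, where $\Pi_K$ projects onto degree at most $K$. We need a proof of Fourier concentration that uses only this operator and pointwise identities between gates.

\subsection{A one-sided inequality}
Let $f$ be a CNF of width $w$ on the full cube, and let $\psi$ be supported on $\{f=1\}$. At a point with $f(z)=0$, pick the first violated clause. Only its $w$ variables can have $\partial_i\psi(z)\ne0$. Since $N\psi=\sum_iz_i\partial_i\psi$, Cauchy--Schwarz gives
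\[
\|(1-f)N\psi\|^2\le w\|\nabla\psi\|^2=w\ip{\psi}{N\psi}.
\]
The number of clauses does not appear. We prove a version of this estimate to all orders, with the clauses replaced by arbitrary Boolean functions that are close to low degree. If $P$ is multiplication by $f$ and $W=e^{\pm r\T}$, it says roughly that
\begin{equation}\label{eq:overview}
\|(1-P)W\psi\|\le0.01\,\|W\psi\|\qquad\text{whenever }P\psi=\psi .
\end{equation}
The bound is relative to $\|W\psi\|$, although the eigenvalues of $W$ range over a factor of $e^r$.

\subsection{From one side to both}
We conjugate by the exponential weight, as in the method of Combes and Thomas \cite{CT}. Take $W=e^{-r\T}$ and $Q=WPW^{-1}$. Then $Q1=e^{r(1-\T)}f$, so a bound on $Q$ gives exponentially small Fourier tails. Because $P$ and $Q$ are idempotent, their difference $E=Q-P$ satisfies
\begin{equation}\label{eq:idem}
E=(1-P)Q+Q(1-P)-E^2 .
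\end{equation}
Inequality \eqref{eq:overview}, used with both signs, controls the first two terms. So $\|E\|\le1/4$ improves to $\|E\|\le1/10$. Now build the AND along a binary tree. Joining two halves roughly doubles $\|E\|$, and \eqref{eq:idem} brings it back down.

These statements hold only up to rare events on which the polynomial approximating a child of the gate is large. A sum-of-squares proof cannot simply discard such events, because they depend on the unknown circuit. We instead use a seminorm $\|\cdot\|_*$ that measures boundedness against low-degree test polynomials. It behaves well under $P$ and $\T$, and every error term is a tiny multiple of it.

\section{Further Related Work}

\noindent\textbf{Samplers and Inverters.} Learning the composition of a target with a sampler goes back to the indirect method of Furst, Jackson and Smith \cite{FJS}. Binnendyk, Carmosino, Kolokolova, Ramyaa and Sabin \cite{BCKRS} developed it for known samplers with distributional inverters, using membership queries; see also the survey \cite{GNO}. The first version of the work of Chandrasekaran et al.\ \cite{CGMV1} constructed local samplers and inverters from strong spatial mixing and polynomial growth. Feng, Yang, Yu and Zhang \cite{FYYZ} did so for hard-core and soft-constraint models on general bounded-degree graphs. In both works the inverter transports a polynomial from the seed back to the input. Theorem~\ref{thm:main} needs only the sampler, and needs only that it exist. Bogdanov et al.\ \cite{BDFIKS} study, in dual form, when simple sources admit low-degree approximations in the observed coordinates. In another direction, Karchmer \cite{Kar} learns under general input distributions when the target is drawn at random.

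\medskip\noindent\textbf{Fourier Concentration of Circuits.} Known results on $\ac$ rely almost entirely on random restrictions \cite{Has} or on probabilistic polynomials; see the discussion in \cite{KR}. For an actual circuit, a conclusion like that of Theorem~\ref{thm:sos-intro} follows by combining \cite{LMN} with Braverman's theorem \cite{Bra}. What is new is that it holds for every solution of a tractable relaxation. Our proof uses neither standard tool, but it borrows two familiar ideas. Charging a gate to the first child that determines it is basic to switching lemmas. Bounding derivatives of a low-degree Boolean function by Markov's polynomial inequality is due to Nisan and Szegedy \cite{NS}.

\medskip\noindent\textbf{Sum-of-Squares and Learning.} We follow the method of turning low-degree proofs into algorithms \cite{BS}. Sum-of-squares proofs of other theorems of Boolean analysis appear in \cite{BBHKSZ,OZ}. Barak and Moitra \cite{BM} obtained a learner by bounding the Rademacher complexity of a sum-of-squares relaxation, and Vadhan \cite{Vad} and Kothari and Livni \cite{KL} related learning to refutation in general. The reduction in Section~\ref{sec:learner} is of this standard kind. For unrestricted circuits, sum-of-squares cannot prove size lower bounds in low degree \cite{AR}.

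\section{Useful Definitions}\label{sec:defs}

\noindent\textbf{Bounded independence.} Let $\Omega$ be a finite set with positive probability weights $\omega_a$, and give each $a\in\Omega$ a seed $z(a)\in\{\pm1\}^m$. The seeds are \emph{$6K$-wise uniform} if $\sum_a\omega_a\chi_S(z(a))=0$ whenever $1\le|S|\le6K$. The characters of degree at most $3K$ are then orthonormal in $L^2(\Omega)$. For $c\le3K$, we identify polynomials of degree at most $c$ with a subspace $\Poly_c$ of $L^2(\Omega)$, and write $\Pi_c$ for the orthogonal projection onto it. The operators $N$, $T_t$ and $\partial_U$ act on $\Poly_{3K}$. With $\Lambda=\lceil\ln(m+1)\rceil$, there are at most $e^{c\Lambda}$ characters of degree at most $c$.

For a polynomial $g$, define the tuple
\[
J_tg=\big((1-e^{-2t})^{|U|/2}\,T_t\partial_Ug\big)_{U\subseteq[m]}.
\]
Plancherel's identity for the product measure with means $e^{-t}z_i$ gives the first identity below, at every point $z$. Averaging it over the cube gives the second.
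\begin{equation}\label{eq:jet}
T_t(gg')=J_tg\cdot J_tg',\qquad\qquad\|J_tg\|=\|g\| .
\end{equation}

\noindent\textbf{Pseudo-expectations.} Let $\xi$ be a finite list of $\{0,1\}$-valued variables. The \emph{order} of a function of $\xi$ is its degree as a multilinear polynomial. For functions we reserve the word \emph{degree} for the degree in $z$. A \emph{pseudo-expectation of order $6D$} is a linear functional $\pE$ on functions of order at most $6D$, with $\pE1=1$ and $\pE g^2\ge0$ for all $g$ of order at most $3D$.

A \emph{formal function} $\phi$ assigns a function $\phi(a)$ of $\xi$ to every $a\in\Omega$. Its order is the largest order of its values. It is \emph{Boolean} if it takes values in $\{0,1\}$ for all $a$ and $\xi$. It is a \emph{formal polynomial of degree at most $c$} if it lies in $\Poly_c$ for every $\xi$; its coefficients $\hat\phi(S)$ are then functions of $\xi$. Linear maps on $L^2(\Omega)$ act on formal functions separately for each $\xi$, and do not raise the order. We put
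\[
\ip{\phi}{\psi}=\sum_a\omega_a\,\pE[\phi(a)\psi(a)],\qquad
\|\phi\|=\ip{\phi}{\phi}^{1/2},\qquad
\dist_c(\phi)=\|\phi-\Pi_c\phi\| .
\]
For tuples, inner products are summed over the entries. Any identity that holds for each $\xi$ may be used freely. Inequalities need justification, and the next fact lists the basic ones.

\begin{fact}\label{fact:formal}
The following hold as long as every function inside a norm has order at most $3D$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The Cauchy--Schwarz and triangle inequalities.
\item If linear maps $A,B$ satisfy $\|Av\|\le\|Bv\|$ for all $v\in L^2(\Omega)$, then $\|A\phi\|\le\|B\phi\|$ for formal $\phi$.
\item If the $\pi_j$ and their sum are Boolean, then $\|\sum_j\pi_j\phi_j\|^2=\sum_j\|\pi_j\phi_j\|^2$ and $\sum_j\|\pi_j\phi\|^2\le\|\phi\|^2$.
\item If $g$ is a formal polynomial of degree at most $c$, then $\|g\phi\|^2\le e^{c\Lambda}\sum_S\|\hat g(S)\phi\|^2$.
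\item If $h$ is Boolean and $p=\Pi_kh$, then $\|p\|\le1$ and $\|p\phi\|\le e^{k\Lambda}\|\phi\|$.
\end{enumerate}
\end{fact}

\begin{proof}
The form $\ip{\cdot}{\cdot}$ is positive semidefinite, which gives (i). For (ii), factor $B^*B-A^*A=G^*G$ and use $\|G\phi\|^2\ge0$. In (iii), the $\pi_j$ and $1-\sum_j\pi_j$ are idempotents whose pairwise products vanish. For (iv), expand $g$ and use (i), noting that $\chi_S^2=1$. In (v), the first bound follows from (ii) and (iii). The second follows from (iv) and
\[
\sum_S\|\hat p(S)\phi\|^2=\sum_a\omega_a\|\Pi_k(\phi(a)h)\|^2\le\sum_a\omega_a\pE[\phi(a)^2]=\|\phi\|^2.\qedhere
\]
\end{proof}

\section{Fourier Concentration Passes Through a Gate}\label{sec:gate}

In this section we prove the one-gate case of Theorem~\ref{thm:sos-intro}. Arrange $[2^L]$ into dyadic intervals, and write $I',I''$ for the halves of an interval $I$. A \emph{formal AND gate of height $L$} is a family of Boolean formal functions $f_I$, one for each dyadic interval, in which each value $f_I(a)$ depends on at most two variables. Its \emph{defect} is the unweighted sum
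\[
\sum_{a\in\Omega}\ \sum_{|I|\ge2}\pE\big[(f_I(a)-f_{I'}(a)f_{I''}(a))^2\big].
\]

\begin{theorem}[One gate]\label{thm:gate}
Let $\alpha,k,L\ge1$ be integers, and set
\[
q=120\alpha(L+1),\qquad k'=10^{11}q^6k,\qquad K=(k')^3\Lambda^2,\qquad D=10(L+1).
\]
Suppose that the seeds are $6K$-wise uniform and that $\pE$ has order $6D$. If a formal AND gate of height $L$ has defect at most $e^{-4q}$, and $\dist_k(f_{\{j\}})\le e^{-2q}$ for every $j$, then $\dist_{k'}(f_{[2^L]})\le e^{-\alpha}$.
\end{theorem}

We keep these hypotheses for the rest of the section, and we also fix
\[
r=4\alpha,\qquad\delta=\frac1{k'},\qquad\ell=(k')^2\Lambda,\qquad t_0=\frac1{12q^2k},\qquad\eta=\frac1{100},\qquad\T=T_\delta\Pi_K .
\]
The operator $\T$ is self-adjoint, with $0\preceq\T\preceq1$ and $\T1=1$. The parameters satisfy $k\le\ell\le K/2$ and $\delta\le t_0$, and
\begin{equation}\label{eq:params}
e^{-\delta(\ell-k)}e^{k\Lambda}\le e^{-2q},\qquad\qquad e^{-\delta K}e^{\ell\Lambda}=1 .
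\end{equation}

\subsection{A Weak Form of Boundedness}

For a formal function $\phi$ of order at most $D$, let $\|\phi\|_*$ be the least constant such that
\[
\|g\phi\|\le\|\phi\|_*\|g\|\qquad\text{for all formal polynomials $g$ of degree at most $2\ell$ and order at most $D$.}
\]
The same inequality then holds for tuples $g$. We only consider functions for which this constant is finite. They form a finite-dimensional space on which $\|\cdot\|_*$ is a seminorm. Clearly $\|\phi\|\le\|\phi\|_*$ and $\|1\|_*=1$. Call a formal function $g$ of order at most $D$ \emph{negligible} if $\sum_{a}\pE[g(a)^2]\le e^{-4q}$.

\begin{lemma}\label{lem:star}
Let $\phi$ have order at most $D$. In (i) and (ii), let $g\phi$ have order at most $D$ as well.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $g$ is Boolean, then $\|g\phi\|_*\le\|\phi\|_*$.
\item For any formal function $g$ of order at most $D$, we have $\|\Pi_\ell(g\phi)\|\le\|g\|\,\|\phi\|_*$.
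\item If $g$ is negligible, then $\|g\phi\|\le e^{-2q}\|\phi\|_*$.
\item We have $\|\T\phi\|_*\le2\|\phi\|_*$, and hence $\|e^{\pm r\T}\phi\|_*\le e^{2r}\|\phi\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Fact~\ref{fact:formal}(iii). For (ii), put $g'=\Pi_\ell(g\phi)$. Then $\|g'\|^2=\ip{g'\phi}{g}\le\|\phi\|_*\|g'\|\|g\|$. For (iii), regard each value $g(a)$ as a formal polynomial of degree zero. Then
\[
\|g\phi\|^2\le\sum_a\|g(a)\phi\|^2\le\|\phi\|_*^2\sum_a\pE[g(a)^2].
\]

For (iv), let $g$ be a test polynomial as in the definition of $\|\cdot\|_*$, and put $\zeta=g\,\T\phi$. Write $\T\phi=T_\delta\Pi_{3K}\phi-\theta$, where $\theta=T_\delta(\Pi_{3K}-\Pi_K)\phi$. The polynomial $g\zeta$ has degree at most $K+4\ell\le3K$. So by \eqref{eq:jet},
\[
\|\zeta\|^2=\ip{\T\phi}{g\zeta}=\ip{\phi}{T_\delta(g\zeta)}-\ip{g\theta}{\zeta}
=\ip{\phi J_\delta g}{J_\delta\zeta}-\ip{g\theta}{\zeta}.
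\]
The first term is at most $\|\phi\|_*\|g\|\|\zeta\|$. For the second, the coefficients $\hat g(S)$ do not depend on the point, so they commute with linear maps on $L^2(\Omega)$. Fact~\ref{fact:formal}(iv),(ii) and \eqref{eq:params} give
\[
\|g\theta\|^2\le e^{2\ell\Lambda}\sum_S\|\hat g(S)\theta\|^2
\le e^{2\ell\Lambda}e^{-2\delta K}\sum_S\|\hat g(S)\phi\|^2\le\|\phi\|_*^2\|g\|^2 .
\]
Thus $\|\zeta\|\le2\|\phi\|_*\|g\|$. The last claim follows by summing the exponential series.
\end{proof}

\subsection{Derivatives of a Nearly Boolean Polynomial}

Let $h$ be Boolean of order at most $2$, with $\dist_k(h)\le e^{-2q}$, and let $p=\Pi_kh$. We show that the derivatives of $p$ act like bounded functions. We will use the Taylor polynomials
\[
V_u(t)=\sum_{b=0}^q\frac{(-t)^b}{b!}N^b\nabla^up .
\]
Since $\|\nabla^u\chi_S\|^2=\binom{|S|}{u}$ and $\|p\|\le1$, Fact~\ref{fact:formal}(ii) gives, for $t\ge0$,
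\begin{equation}\label{eq:taylor}
\|T_t\nabla^up\|^2\le\frac{k^u}{u!},\qquad\qquad
\|T_t\nabla^up-V_u(t)\|^2\le\left(\frac{(tk)^{q+1}}{(q+1)!}\right)^2\frac{k^u}{u!}.
\end{equation}

\begin{lemma}\label{lem:derivs}
For $0\le u,b\le q$ and every $\phi$ of order at most $D$,
\[
\|\phi\,N^b\nabla^up\|\le2\,t_0^{-b-u/2}\big(\|\phi\|+4e^{-q}\|\phi\|_*\big).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:jetbound}
\|\phi J_tp\|\le\|\phi\|+3e^{-q}\|\phi\|_*\qquad\text{for all }t\ge\delta .
\end{equation}
By \eqref{eq:jet}, we have $|J_tp|^2+|J_t(1-p)|^2=1-2T_t(p(1-p))$. Therefore
\[
\|\phi J_tp\|^2\le\|\phi\|^2-2\ip{\phi}{\phi\,T_t(p(1-p))}.
\]
Put $\rho=h-p$ and $\rho'=(1-h)p=-(1-h)\rho$. Both have norm at most $e^{-2q}$, and $p(1-p)=p\rho+\rho'$. Hence
\[
p(1-p)=p\,\Pi_\ell\rho+\Pi_\ell\rho'+\Delta,\qquad\text{where}\quad
\Delta=p(\rho-\Pi_\ell\rho)+(\rho'-\Pi_\ell\rho').
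\]
The first equation shows that $\Delta$ is a formal polynomial of degree at most $2\ell$. The second shows that $\Pi_{\ell-k}\Delta=0$ and, by Fact~\ref{fact:formal}(v), that $\|\Delta\|\le2e^{k\Lambda}e^{-2q}$. So $\|T_t\Delta\|\le e^{-2q}$ by \eqref{eq:params}. It follows that
\[
|\ip{\phi}{\phi\,T_t(p(1-p))}|
\le\|\phi J_tp\|\,\|\phi J_t\Pi_\ell\rho\|+\|\phi\|\,\|\phi\,T_t(\Pi_\ell\rho'+\Delta)\|
\le3e^{-2q}\|\phi\|_*^2 ,
\]
which proves \eqref{eq:jetbound}.

Now let $t_1=1/(3k)$. For $t\in[t_0,t_1]$ we have $1-e^{-2t}\ge t_0$, and so $\|\phi\,T_t\nabla^up\|\le t_0^{-u/2}\|\phi J_tp\|$. On the same interval, \eqref{eq:taylor} gives $\|T_t\nabla^up-V_u(t)\|\le e^{-q}t_0^{-u/2}$. Thus
\[
\|\phi V_u(t)\|\le A:=t_0^{-u/2}\big(\|\phi\|+4e^{-q}\|\phi\|_*\big)\qquad\text{for }t\in[t_0,t_1].
\]
Markov's inequality says that a real polynomial of degree at most $q$ that is bounded by $1$ on $[0,t_1]$ has derivative bounded there by $2q^2/t_1=1/(2t_0)$. By taking inner products, it applies to the polynomial $t\mapsto\phi V_u(t)$. Let $A'$ be the maximum of $\|\phi V_u(t)\|$ on $[0,t_1]$. Integrating the derivative over $[0,t_0]$ gives $A'\le A+A'/2$, so $A'\le2A$. Applying Markov's inequality $b$ times gives $\|\phi V_u^{(b)}(0)\|\le2At_0^{-b}$. Since $V_u^{(b)}(0)=(-1)^bN^b\nabla^up$, the lemma follows.
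\end{proof}

\subsection{The One-Sided Inequality}

Fix $\tau\in\{r,-r\}$ and let $W=e^{\tau\T}$. Commuting $W$ past a polynomial produces the maps
\[
B_{u,b}=\sum_{i\ge1}\frac{\tau^i}{i!}\,(i\delta)^b\,(1-e^{-2i\delta})^u\;T_{i\delta}\nabla^u\Pi_K .
\]
They are small relative to $W$. This is a one-variable calculation, which we defer to Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:mult}
If $0\le u,b\le q$ and $(u,b)\ne(0,0)$, then $\|B_{u,b}\psi\|\le7(8q^2)^{u+b}\,\delta^{b+u/2}\,\|W\psi\|$ for every $\psi$ of order at most $D$.
\end{lemma}

We say that a Boolean $f$ of order at most $2$ is \emph{witnessed} if there are at most $2^L$ pairs of Boolean formal functions $(h_j,\pi_j)$, of orders at most $2$ and $2L+2$ respectively, such that
\[
\sum_j\pi_j=1-f,\qquad\dist_k(h_j)\le e^{-2q},\qquad(1-h_j)\pi_j\ \text{ and }\ h_jf\ \text{ are negligible.}
\]
One should read $h_j$ as ``the $j$th clause is violated'' and $\pi_j$ as ``it is the first violated clause.''

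\begin{lemma}\label{lem:witness}
Every $f_I$ is witnessed, and so is every $1-f_{\{j\}}$.
\end{lemma}

\begin{proof}
For $1-f_{\{j\}}$, use the single pair $h=\pi=f_{\{j\}}$. For $f_I$, take $h_j=1-f_{\{j\}}$ for $j\in I$. Start from $\pi_I=1-f_I$, and split $\pi_{H}$ recursively into $\pi_{H'}=\pi_H(1-f_{H'})$ and $\pi_{H''}=\pi_Hf_{H'}$. The functions $\pi_j=\pi_{\{j\}}$ are Boolean, have order at most $2L+2$, and sum to $1-f_I$.

Fix $a$ and $\xi$. If $f_H=f_{H'}f_{H''}$ holds at every $H$ on the path from $I$ to $\{j\}$, then $(1-h_j)\pi_j$ and $h_jf_I$ vanish. So each of these Boolean quantities is at most the sum of $(f_H-f_{H'}f_{H''})^2$ along the path. The difference between the two sides is a nonnegative function of at most $4L+2$ variables. It is therefore the square of a function of order at most $4L+2$, and the inequality is preserved by $\pE$. Now sum over $a$ and use the bound on the defect.
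\end{proof}

\begin{proposition}\label{prop:oneside}
Let $f$ be witnessed, and let $\phi$ and $\psi$ have order at most $6L+6$, with $f\psi=\psi$. Then
\[
|\ip{\phi}{(1-f)W\psi}|\le\eta\,\|\phi\|\,\|W\psi\|+2^{L+2}e^{8r-q}\,\|\phi\|_*\|\psi\|_* .
\]
\end{proposition}

\begin{proof}
Put $\phi_j=\pi_j\phi$, $p_j=\Pi_kh_j$, $\rho_j=h_j-p_j$ and $\bar\psi=\Pi_K\psi$. The functions $\rho_j\phi_j$ and $\rho_j\psi$ have order at most $8L+10\le D$, so Lemma~\ref{lem:star} applies to them. Fix $j$ and an integer $i\ge1$, and let $t=i\delta$. We will expand $\ip{\phi_j}{T_t(p_j\bar\psi)}$, which is nearly zero because $\psi$ nearly vanishes where $h_j=1$.

\smallskip\noindent\emph{The quantity is small.} Since $\ell+k\le K$, we have
\[
\Pi_\ell(p_j\bar\psi)=\Pi_\ell(p_j\psi)=\Pi_\ell(h_jf\psi)-\Pi_\ell(\rho_j\psi).
\]
By Lemma~\ref{lem:star}(ii),(iii), Fact~\ref{fact:formal}(v) and \eqref{eq:params},
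\begin{equation}\label{eq:stepA}
\|T_t(p_j\bar\psi)\|\le\|\Pi_\ell(p_j\bar\psi)\|+e^{-\delta\ell}\|p_j\bar\psi\|\le3e^{-2q}\|\psi\|_* .
\end{equation}

\noindent\emph{Its expansion.} By \eqref{eq:jet}, the quantity equals $\ip{\phi_jJ_tp_j}{J_t\bar\psi}$. Form a tuple $\widetilde J$ from $J_tp_j$ by replacing $T_t\nabla^up_j$ with its Taylor polynomial $V_u(t)$ when $u\le q$, and with zero when $u>q$. Using \eqref{eq:taylor}, $1-e^{-2t}\le2t$ and $tk\le ie^{-2}$, we get
\[
\|J_tp_j-\widetilde J\|^2\le\sum_{u>q}\frac{(2tk)^u}{u!}+\left(\frac{(tk)^{q+1}}{(q+1)!}\right)^2e^{2tk}\le2e^{4i-2q}.
\]
Since $\|\phi_j\|_*\le\|\phi\|_*$ and $\|J_t\bar\psi\|\le\|\psi\|$, it follows that
\begin{equation}\label{eq:stepB}
\Big|\ip{\phi_j}{T_t(p_j\bar\psi)}-\sum_{u,b\le q}\frac{(-t)^b}{b!}(1-e^{-2t})^u\ip{\phi_jN^b\nabla^up_j}{T_t\nabla^u\bar\psi}\Big|
\le2e^{2i-q}\|\phi\|_*\|\psi\|_* .
\end{equation}

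\noindent\emph{The leading term.} The term $u=b=0$ is $\ip{p_j\phi_j}{\T^i\psi}$. We have $\phi_j-p_j\phi_j=(1-h_j)\pi_j\phi+\rho_j\phi_j$. The estimates used for \eqref{eq:stepA} give
\begin{equation}\label{eq:stepC}
\|\T^i(\phi_j-p_j\phi_j)\|\le e^{-2q}\|\phi\|_*+\|\Pi_\ell(\rho_j\phi_j)\|+e^{-\delta\ell}\|\rho_j\phi_j\|\le4e^{-2q}\|\phi\|_* .
\end{equation}
So the leading term is within $4e^{-2q}\|\phi\|_*\|\psi\|_*$ of $\ip{\phi_j}{\T^i\psi}$.

\smallskip\noindent\emph{Summation.} The errors from \eqref{eq:stepA}, \eqref{eq:stepB} and \eqref{eq:stepC} total at most $3e^{2i-q}\|\phi\|_*\|\psi\|_*$. Multiply by $\tau^i/i!$ and sum over $i\ge1$ and over $j$. The term $i=0$ of $W$ contributes nothing, since $\pi_jf=0$. As $\sum_ir^ie^{2i}/i!\le e^{8r}$, we obtain
\[
|\ip{\phi}{(1-f)W\psi}|\le\sum_{\substack{u,b\le q\\(u,b)\ne(0,0)}}\Big\|\sum_j\pi_j\phi\,N^b\nabla^up_j\Big\|\,\|B_{u,b}\psi\|+3\cdot2^Le^{8r-q}\|\phi\|_*\|\psi\|_* .
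\]
Here we used that $B_{u,b}\psi$ does not depend on $j$. The $\pi_j$ are disjoint, so Fact~\ref{fact:formal}(iii) and Lemma~\ref{lem:derivs} give
\[
\Big\|\sum_j\pi_j\phi\,N^b\nabla^up_j\Big\|=\Big(\sum_j\|\phi_jN^b\nabla^up_j\|^2\Big)^{1/2}
\le2t_0^{-b-u/2}\big(\|\phi\|+2^{L/2+2}e^{-q}\|\phi\|_*\big).
\]
Let $\kappa=8q^2\sqrt{\delta/t_0}=8\sqrt{12\cdot10^{-11}}<10^{-4}$. By Lemma~\ref{lem:mult}, the sum over $(u,b)$ is at most
\[
14\big((1-\kappa)^{-2}-1\big)\big(\|\phi\|+2^{L/2+2}e^{-q}\|\phi\|_*\big)\|W\psi\| .
\]
The constant in front is less than $\eta$, and $\|W\psi\|\le e^r\|\psi\|_*$. The proposition follows.
\end{proof}

\subsection{Induction along the Tree}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
For a dyadic interval $I$, let $P$ be multiplication by $f_I$, and put $\bar P=1-P$, $Q=WPW^{-1}$ and $E=Q-P$. Reversing the sign of $\tau$ replaces $Q$ and $E$ by their adjoints. We prove every estimate for both signs at once. Set
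\[
\Gamma=2e^{4r},\qquad\beta=2^{L/2+1}e^{5r-q/2}.
\]
Each of $P$, $\bar P$, $Q$, $1-Q$ and $E$ raises the order by at most $2$. By Lemma~\ref{lem:star}, the first two do not increase $\|\cdot\|_*$, and the others increase it by a factor of at most $\Gamma$. Proposition~\ref{prop:oneside}, with $\psi=PW^{-1}\phi$, gives
\begin{equation}\label{eq:bil}
|\ip{\zeta}{\bar PQ\phi}|\le\eta\|\zeta\|\|Q\phi\|+\beta^2\|\zeta\|_*\|\phi\|_*
\end{equation}
for $\zeta$ and $\phi$ of order at most $6L+4$. For $\phi$ of order at most $6L$, take $\zeta=\bar PQ\phi$ and solve the quadratic inequality to get
\begin{equation}\label{eq:side}
\|\bar PQ\phi\|\le\eta\|Q\phi\|+\beta\Gamma\|\phi\|_* .
\end{equation}
We claim that if $|I|=2^i$ and $\phi$ has order at most $6(L-i)$, then
\begin{equation}\label{eq:claim}
\|E\phi\|\le\tfrac1{10}\|\phi\|+b_i\|\phi\|_*,\qquad\text{where }b_i=3\beta\Gamma(10\Gamma^2)^i .
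\end{equation}

\noindent\emph{Leaves.} When $i=0$, the function $1-f_I$ is also witnessed. So \eqref{eq:side} holds as well with $P$ and $1-Q$ in place of $\bar P$ and $Q$. Since $E=\bar PQ-P(1-Q)$,
\[
\|E\phi\|\le\eta\big(\|Q\phi\|+\|(1-Q)\phi\|\big)+2\beta\Gamma\|\phi\|_*\le2\eta\big(\|\phi\|+\|E\phi\|\big)+2\beta\Gamma\|\phi\|_* .
\]
Rearranging proves \eqref{eq:claim}.

\smallskip\noindent\emph{Joining two halves.} Let $i\ge1$, and use subscripts $1$ and $2$ for the operators of $I'$ and $I''$. Then $P=P_1P_2+A$, where $A$ is multiplication by the negligible function $f_I-f_{I'}f_{I''}$. Hence
\[
E=E_1P_2+P_1E_2+E_1E_2+(WAW^{-1}-A).
\]
By Lemma~\ref{lem:star}, we have $\|(WAW^{-1}-A)\phi\|\le2e^{3r-2q}\|\phi\|_*\le b_{i-1}\|\phi\|_*$. Put $b=2\Gamma b_{i-1}$. For $\phi$ of order at most $6(L-i)+4$, the induction hypothesis gives
\begin{equation}\label{eq:crude}
\|E\phi\|\le0.21\|\phi\|+(3.1+\Gamma)b_{i-1}\|\phi\|_*\le\tfrac14\|\phi\|+b\|\phi\|_* .
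\end{equation}
In particular $\|Q\phi\|\le\frac54\|\phi\|+b\|\phi\|_*$, and the same holds for $Q^*$.

\smallskip\noindent\emph{Improving the constant.} Let $\phi$ have order at most $6(L-i)$. We bound the three terms in the identity $E=\bar PQ+Q\bar P-E^2$ from \eqref{eq:idem}. By \eqref{eq:side}, and by two applications of \eqref{eq:crude},
\[
\|\bar PQ\phi\|\le\tfrac54\eta\|\phi\|+b\|\phi\|_*,\qquad\qquad
\|E^2\phi\|\le\tfrac1{16}\|\phi\|+2\Gamma b\|\phi\|_* .
\]
For the remaining term, let $\zeta=Q\bar P\phi$, $x_1=\frac54\eta\|\phi\|$ and $x_2=\Gamma b\|\phi\|_*$. Inequality \eqref{eq:bil} for the opposite sign of $\tau$ gives
\[
\|\zeta\|^2=\ip{\phi}{\bar PQ^*\zeta}\le\eta\|\phi\|\|Q^*\zeta\|+\beta^2\Gamma\|\phi\|_*^2\le x_1\|\zeta\|+x_1x_2+x_2^2 .
\]
This forces $\|\zeta\|\le x_1+x_2$. Adding the three bounds,
\[
\|E\phi\|\le\big(\tfrac52\eta+\tfrac1{16}\big)\|\phi\|+4\Gamma b\|\phi\|_*,
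\]
which proves \eqref{eq:claim}.

\smallskip\noindent\emph{The root.} Since $q=30r(L+1)$, $3\Gamma\le e^{6r}$ and $10\Gamma^2\le e^{12r}$, we have $b_L\le e^{1+L/2-4r-3rL}<1/2$. Apply \eqref{eq:claim} with $I=[2^L]$, $\tau=-r$ and $\phi=1$. As $\T1=1$, we get
\[
\|e^{r(1-\T)}f_I\|=\|Q1\|\le\|f_I\|+\|E1\|\le2 .
\]
On the orthogonal complement of $\Poly_{k'}$, the eigenvalues of $\T$ are at most $e^{-1}<1/2$. By Fact~\ref{fact:formal}(ii), we conclude that $\dist_{k'}(f_I)\le2e^{-r/2}\le e^{-\alpha}$.
\end{proof}

\section{Learning from Certified Concentration}

\subsection{The Program}

Let $L=\lceil\log4s\rceil$ and $D=10(L+1)$. We use circuits with layers $0,\dots,d+1$, each having $2^L$ nodes. Layer $0$ holds the $2n$ literals, padded with zeros. Every later layer holds $2^{L-1}$ gates and their negations, and each gate is the NOR of a set of nodes in the layer below. The output is the first gate of the last layer. Every function in $\ac(s,d)$ has this form. Indeed, an AND, an OR or a copy of a node is a NOR or a negated NOR, and each layer has room for all $n+s$ inputs and gates.

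Given inputs $x(a)\in\{0,1\}^n$ for $a\in\Omega$, the variables $\xi$ are as follows. For each gate $v$ and each $j\in[2^L]$ there is a wire variable $w_{v,j}$. For each gate $v$, each $a\in\Omega$ and each dyadic interval $I$ with $|I|\ge2$, there is a variable $f_{v,I}(a)$.

The value of gate $v$ is the formal function $F_v=f_{v,[2^L]}$, and its negation has value $1-F_v$. A node of layer $0$ has its actual value on $x(a)$. We define $f_{v,\{j\}}=1-w_{v,j}F$, where $F$ is the value of the $j$th node in the layer below $v$. Each gate is now a formal AND gate. Let $F_{\rm out}$ be the value of the output, and put
\[
\Pen=\sum_v\sum_{a\in\Omega}\sum_{|I|\ge2}\big(f_{v,I}(a)-f_{v,I'}(a)f_{v,I''}(a)\big)^2 .
\]
Every $f\in\ac(s,d)$ gives an assignment with $\Pen=0$ and $F_{\rm out}(a)=f(x(a))$. Neither the seeds nor the weights $\omega_a$ occur in these definitions.

For integers $\alpha,k\ge1$, define
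\begin{equation}\label{eq:schedule}
\alpha_i=(240(L+1))^{d+1-i}\alpha,\qquad k_0=k,\qquad k_i=10^{11}(\alpha_{i-1}/2)^6k_{i-1},\qquad K=k_{d+1}^3\Lambda^2 .
\end{equation}

\begin{theorem}[Certified Fourier concentration]\label{thm:sos}
Suppose that $\Omega$ carries weights and $6K$-wise uniform seeds for which every input coordinate satisfies $\dist_k(x_i)\le e^{-\alpha_0}$. Then every pseudo-expectation of order $6D$ with $\pE\,\Pen\le e^{-2\alpha_0}$ satisfies $\dist_{k_{d+1}}(F_{\rm out})\le e^{-\alpha}$.
\end{theorem}

\begin{proof}
We show by induction that each node $F$ of layer $i$ has $\dist_{k_i}(F)\le e^{-\alpha_i}$. Negation does not change this distance, so the case $i=0$ is the hypothesis. Let $v$ be a gate of layer $i\ge1$. The variable $w_{v,j}$ is Boolean and does not depend on the point. So the induction hypothesis gives $\dist_{k_{i-1}}(f_{v,\{j\}})\le e^{-\alpha_{i-1}}$. The defect of $v$ is at most $\pE\,\Pen\le e^{-2\alpha_{i-1}}$. Now apply Theorem~\ref{thm:gate} with parameters $\alpha_i$ and $k_{i-1}$, for which $q=\alpha_{i-1}/2$ and $k'=k_i$.
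\end{proof}

\subsection{The Relaxation on a Random Sample}

We now fix the parameters for Theorem~\ref{thm:main}. Let $\eps_0=\eps/100$ and $\alpha=\lceil\ln(1/\eps_0)\rceil$, and use \eqref{eq:schedule}. If the constant $C$ is large enough, then $\gamma\le\eps_0e^{-2\alpha_0}/(2n)$. Put
\[
R=e^{6K\Lambda},\qquad M=2\lceil5R^4/\eps_0^2\rceil .
\]
For inputs $X^1,\dots,X^M$, form the program on $\Omega=[M]$ and define
\[
\mathcal K=\Big\{\big(\pE F_{\rm out}(a)\big)_{a\in[M]}\ :\ \pE\text{ has order $6D$ and }\pE\,\Pen\le e^{-2\alpha_0}\Big\}\subseteq[0,1]^M .
\]

\begin{lemma}\label{lem:width}
Let $X^1,\dots,X^M$ be independent samples from an $(m,k,\gamma)$-generated distribution. With probability at least $1-2\eps_0$, there is a subspace $V\subseteq\R^M$ of dimension at most $R$ such that every vector in $\mathcal K$ is within Euclidean distance $\eps_0\sqrt{2M}$ of $V$.
\end{lemma}

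\begin{proof}
Attach a seed $Z^a$ to each sample using the coupling of Definition~\ref{def:gen}. Let $G$ be the empirical Gram matrix of the characters of degree at most $6K$, of which there are at most $R$. By Chebyshev's inequality and a union bound, all off-diagonal entries of $G$ are at most $1/(3R)$ in absolute value, except with probability $9R^4/M\le\eps_0$. By a first-moment bound, except with probability $\eps_0$,
\begin{equation}\label{eq:inputs}
\frac1M\sum_{i,a}\big(X_i^a-p_i(Z^a)\big)^2\le\frac{n\gamma}{\eps_0}\le\frac12e^{-2\alpha_0}.
\end{equation}
Assume both events. Then $G$ differs from the identity by at most $1/3$ in the $\ell_1\to\ell_1$ norm. So $c=G^{-1}\mathbf e_\emptyset$ satisfies $\|c-\mathbf e_\emptyset\|_1\le1/2$. Define
\[
\omega_a=\frac1M\sum_Sc_S\chi_S(Z^a)\in\Big[\frac1{2M},\frac3{2M}\Big].
\]
The equation $Gc=\mathbf e_\emptyset$ says that these weights sum to one and make the seeds exactly $6K$-wise uniform. By \eqref{eq:inputs}, Theorem~\ref{thm:sos} applies. Let $\Pi=\Pi_{k_{d+1}}$ and $v=\pE F_{\rm out}\in\mathcal K$. Then $v-\Pi v=\pE(F_{\rm out}-\Pi F_{\rm out})$, and Cauchy--Schwarz for $\pE$ gives
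\[
\sum_a\omega_a(v-\Pi v)_a^2\le\dist_{k_{d+1}}(F_{\rm out})^2\le\eps_0^2 .
\]
Take $V=\Poly_{k_{d+1}}$ and use $\omega_a\ge1/(2M)$.
\end{proof}

\subsection{The Learner}\label{sec:learner}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw examples $(X^a,Y^a)$ for $a\in[M]$. From each pair $\{2i-1,2i\}$, choose one index at random to form a training set $A$. For $v\in[0,1]^M$, let
\[
\loss_A(v)=\frac2M\sum_{a\in A}|v_a-Y^a|=\frac2M\sum_{a\in A}\big(Y^a+(1-2Y^a)v_a\big),
\]
and define $\loss_{A^c}$ in the same way. Find a pseudo-expectation of order $6D$ that minimizes
\[
\loss_A(\pE F_{\rm out})+\lceil2e^{2\alpha_0}\rceil\,\pE\,\Pen
\]
to within an additive $\eps_0$, and let $\hat v=\pE F_{\rm out}$. This step reads all the inputs, but only the labels in $A$.

This is a semidefinite program with $M'=(Msd)^{O(L)}$ unknowns, namely the pseudo-expectations of the nonconstant monomials in the signs $2\xi_i-1$. Its feasible set lies in $[-1,1]^{M'}$ and contains the ball of radius $1/M'$ around the origin. So the ellipsoid method \cite{GLS} deterministically finds an exactly feasible solution of the required quality, in time polynomial in $M'$, $\alpha_0$ and $\log(1/\eps_0)$.

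Comparing with the assignment given by an optimal circuit has two consequences. The objective is at most $2$, so $\hat v\in\mathcal K$. Also, whatever the distribution of the examples,
\begin{equation}\label{eq:lambda}
\lambda:=\E[\loss_A(\hat v)]\le\opt+\eps_0 .
\end{equation}

Next we bound the loss on $A^c$. Condition on the examples, and suppose that the subspace $V$ of Lemma~\ref{lem:width} exists. Neither $\mathcal K$ nor $V$ depends on $A$. Let $\sigma_a$ be $1$ on $A^c$ and $-1$ on $A$, and put $\theta_a=\sigma_a(1-2Y^a)$. Then
\[
\loss_{A^c}(v)-\loss_A(v)=\frac2M\sum_a\sigma_aY^a+\frac2M\sum_a\theta_av_a .
\]
The matrix $\E[\theta\theta^\top]$ has norm at most $2$, so the projection of $\theta$ onto $V$ has expected length at most $\sqrt{2R}$. Splitting $v$ along $V$ and its Euclidean complement gives
\[
\E_A\sup_{v\in\mathcal K}\big(\loss_{A^c}(v)-\loss_A(v)\big)\le\sqrt{2/M}+2\sqrt{2R/M}+2\sqrt2\,\eps_0\le5\eps_0 .
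\]
Accounting for the failure probability in Lemma~\ref{lem:width}, we get $\E[\loss_{A^c}(\hat v)]\le\lambda+7\eps_0$.

To form a hypothesis, choose $a^*\in A^c$ and a threshold $\vartheta\in\{1/M,2/M,\dots,1\}$ uniformly at random. On input $x$, the hypothesis $H$ replaces $X^{a^*}$ by $x$, computes $\hat v$, and outputs $1$ exactly when $\hat v_{a^*}\ge\vartheta$. Placing a fresh example at position $a^*$ does not change the law of the sample, and its label is not read. Therefore
\[
\E[\err(H)]\le\E[\loss_{A^c}(\hat v)]+1/M\le\lambda+8\eps_0 .
\]
Since $\err(H)\ge0$ and $\lambda\le1$, it follows that $\err(H)\le\lambda+\eps/2$ with probability at least $\eps/4$. Generate $O(1/\eps)$ independent hypotheses, estimate their errors to within $\eps/20$ on fresh examples, and return the best. With probability at least $0.95$, all the estimates are accurate and some hypothesis has error at most $\lambda+\eps/2$. The returned hypothesis then has error at most $\lambda+0.6\eps\le\opt+\eps$.

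Finally, \eqref{eq:schedule} gives $k_{d+1}\le k(10^{11}\alpha_0^6)^{d+1}=k\log^{O(d^2)}(s/\eps)$, and $\log M=O(k_{d+1}^3\Lambda^3)$. The stated running time follows.
\end{proof}

The user of the algorithm need not take the assumption on trust. In the language of Rubinfeld and Vasilyan \cite{RV}, the learner is testable.

\begin{corollary}\label{cor:test}
In the same running time, the algorithm can also accept or reject, with the following guarantees. Under every distribution, the probability that it accepts while $\err(H)>\opt+\eps$ is at most $0.1$. If the law of $X$ is $(m,k,\gamma)$-generated, it accepts with probability at least $0.9$.
\end{corollary}

\begin{proof}
Estimate $\lambda$ to within $\eps/20$, with probability $0.95$, from $O(1/\eps^2)$ independent runs. Accept if the estimated error of $H$ exceeds the estimate of $\lambda$ by at most $3\eps/4$. When the estimates are accurate, acceptance implies $\err(H)\le\lambda+0.85\eps$, and \eqref{eq:lambda} holds for every distribution. When some hypothesis has error at most $\lambda+\eps/2$, accurate estimates lead to acceptance.
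\end{proof}

\section{Applications to Concrete Distributions}\label{sec:apps}

It remains to check Definition~\ref{def:gen} for the families in Table~\ref{tab:models}. In each case $\gamma$ is as in Theorem~\ref{thm:main}, so that $\log(1/\gamma)=\log^{O(d)}(s/\eps)$. The samplers below are used only in the analysis, and need not be efficient to construct.

\subsection{Circuit Samplers}

\begin{proof}[Proof of Theorem~\ref{thm:samplers}]
By the main lemma of \cite{LMN}, a circuit of size $s$ and depth $d$ has Fourier weight at most $2s\cdot2^{-k^{1/d}/20}$ above degree $k$. Applying this to each output of the sampler shows that the law of $X$ is $(s,k,\gamma)$-generated with $k=O(\log(s/\gamma))^d=\log^{O(d^2)}(s/\eps)$. Now use Theorem~\ref{thm:main}.
\end{proof}

There is a consequence for cryptography. Consider a private-key scheme that encrypts one bit, in which, for each key, encryption and decryption are both polynomial-size $\ac$ circuits and decryption errs with probability at most $0.1$. The encryption of a random bit is $\ac$-sampleable, although the sampler is secret. By Theorem~\ref{thm:samplers}, an adversary who sees random plaintexts with their ciphertexts learns to decrypt with error at most $0.2$ in quasipolynomial time.

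\subsection{Latent Variable Models}

\begin{corollary}\label{cor:latent}
Let $U_1,\dots,U_s$ take values in $[s]$, with a joint law that is a product of nonnegative factors on the cliques of a graph of treewidth $w\ge1$. Suppose that each $X_i$ is a function of one $U_j$. Then $\ac(s,d)$ is agnostically learnable under the law of $X$ in time $\exp(w^3\log^{O(d^2)}(s/\eps))$, without knowledge of the graph or the factors.
\end{corollary}

Mixtures of product distributions, hidden Markov models and latent tree models all have $w=1$.

\begin{proof}
Every graph of treewidth at most $w$ has a nonempty set of at most $w+1$ vertices whose removal leaves components of at most half the size \cite{RS}. Sample the variables of such a set from their marginal law. The components are now conditionally independent, so we may recurse in each of them. This makes at most $s$ draws, each with at most $s^{w+1}$ outcomes. Implement each draw with its own block of $b=\lceil\log(s^{w+2}/\gamma)\rceil$ uniform bits. The total variation error is at most $\gamma$ in all. Each $U_j$ depends only on the at most $1+\log s$ blocks along its branch of the recursion. A function of $k$ bits has degree at most $k$, so the law of $X$ is $(sb,\lceil b\log2s\rceil,\gamma)$-generated.
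\end{proof}

Even the case $w=1$ is beyond the reach of low-degree approximation in the observed coordinates.

\begin{proposition}\label{prop:fails}
There is a constant $c>0$ such that, for every $n$, some hidden Markov model with $O(n)$ states has $\E|\mathrm{OR}(X)-p(X)|\ge1/3$ for all polynomials $p$ of degree at most $c\sqrt n$.
\end{proposition}

\begin{proof}
No polynomial of degree at most $c\sqrt n$ is within $1/3$ of OR at every point \cite{NS}. By linear programming duality, there is a function $\psi$ that is orthogonal to all such polynomials and has $\sum_x|\psi(x)|=1$ and $\sum_x\psi(x)\mathrm{OR}(x)\ge1/3$. After averaging over permutations and rescaling, we may take $\psi$ symmetric. Under the distribution $|\psi|$, we have $\E|\mathrm{OR}-p|\ge\sum_x\psi(x)(\mathrm{OR}(x)-p(x))\ge1/3$. This distribution is exchangeable, so the pairs $(X_i,\sum_{j>i}X_j)$ form a Markov chain.
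\end{proof}

\subsection{Glauber Dynamics}

Fix a constant $c\ge1$, and let $G$ be a graph on $[n]$ in which every ball of radius $h\ge1$ has at most $(ch)^c$ vertices. Let $\mu$ be a Markov random field on $\{0,1\}^n$ with respect to $G$. In the continuous-time Glauber dynamics, each vertex has a rate-one Poisson clock and is resampled given its neighbors when the clock rings. Let $t_{\rm mix}$ be the time needed to reach total variation distance $1/4$ from the worst starting state.

\begin{lemma}\label{lem:glauber}
Start the dynamics from a fixed state. Its law at time $t$ is within total variation distance $\gamma/2$ of a distribution sampled from $nk$ uniform bits, with each coordinate depending on at most $k=(t+\log(n/\gamma))^{O_c(1)}$ of them.
\end{lemma}

This is the usual bound on the speed at which information spreads, and its proof is in Section~\ref{sec:deferred}.

\begin{corollary}
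The class $\ac(s,d)$ is agnostically learnable under the law of the dynamics at time $t$, and under $\mu$ itself when $t_{\rm mix}\le t$, in time
\[
\exp\big((2+t)^{O_c(1)}\log^{O_c(d^2)}(s/\eps)\big).
\]
The learner needs neither the graph nor the interactions, and any subset of the spins may be hidden.
\end{corollary}

\begin{proof}
The first case follows from Lemma~\ref{lem:glauber} and Theorem~\ref{thm:main}. For the second, the law at time $t\lceil\log(2/\gamma)\rceil$ is within $\gamma/2$ of $\mu$ \cite{LP}, and we apply the lemma at that time.
\end{proof}

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
By Fact~\ref{fact:formal}(ii), we may take $\psi\in L^2(\Omega)$. Let $w(x)=\exp(\tau e^{-\delta x})$ and $c=u+b$, so that $1\le c\le2q$. If $|S|=\nu\le K$, then $W\chi_S=w(\nu)\chi_S$ and $B_{u,b}\chi_S=\sigma(\nu)\nabla^u\chi_S$, where
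\[
\sigma(\nu)=\sum_{i\ge1}\frac{\tau^i}{i!}(i\delta)^b(e^{i\delta}-e^{-i\delta})^ue^{-i\delta\nu}
=(-1)^c\int_{[-1,1]^u}w^{(c)}(\nu+y_1+\dots+y_u)\,dy .
\]
The second equality follows term by term from $e^t-e^{-t}=t\int_{-1}^1e^{-ty}\,dy$.

For complex $x$ with $|x-\nu|\le1/(\delta r)$, we have $|\tau(e^{-\delta x}-e^{-\delta\nu})|\le2e^{-\delta\nu}$. Hence $|w(x)-w(\nu)|\le7e^{-\delta\nu}w(\nu)$ on this disc. Since $u\le q\le1/(2\delta r)$, Cauchy's estimate on discs of radius $1/(2\delta r)$ gives
\[
|\sigma(\nu)|\le7\cdot2^u\,c!\,(2\delta r)^c\,e^{-\delta\nu}w(\nu).
\]
We also have $\|\nabla^u\chi_S\|^2=\binom\nu u\le(2\delta)^{-u}e^{2\delta\nu}$. Using $c!\le(2q)^c$ and $r\le q$, we obtain
\[
\|B_{u,b}\chi_S\|\le7(8q^2)^c\,\delta^{b+u/2}\,w(\nu).
\]
The tuples $\nabla^u\chi_S$ are orthogonal for distinct $S$. The map $B_{u,b}$ vanishes on the orthogonal complement of $\Poly_K$, which $W$ preserves. The lemma follows.
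\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glauber}]
Let $\Delta=c^c$, which bounds the size of a closed neighborhood, and let $h=\lceil6\Delta t+\log(4n/\gamma)\rceil$. A \emph{chain} is a sequence of $h$ rings in $[0,t]$, increasing in time, in which consecutive vertices are equal or adjacent. The expected number of chains is at most $n(\Delta t)^h/h!\le n2^{-h}\le\gamma/4$. Suppose that there is none. Then every vertex rings fewer than $h$ times. Moreover, tracing the final spin of $v$ back through the updates that determine it never leaves the ball of radius $h$ around $v$.

Drive the first $h$ waiting times and the first $h$ updates of each vertex by $2h$ independent uniform variables on $[0,1]$, and keep only the first $b$ bits of each. Except with probability $O(nh2^{-b/2})$, this determines each of these ring times to within $O(h2^{-b/2})$. Ring times and their differences have densities bounded by $1$. Each update compares its uniform variable with a threshold that is independent of it. So the rounding changes the order of two rings, the position of a ring relative to $t$, or the outcome of an update with probability at most $O((nh)^32^{-b/2})$. This is at most $\gamma/4$ for some $b=O(\log(nh/\gamma))$.

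Define the sampler's output at $v$ by running the rounded updates inside the ball of radius $h$ around $v$. It agrees with the dynamics at all vertices, except with probability $\gamma/2$. Each output reads at most $k=2hb(ch)^c$ bits.
\end{proof}

\begin{thebibliography}{BBH$^+$12}
\small

\bibitem[AIK06]{AIK} B.~Applebaum, Y.~Ishai, and E.~Kushilevitz. Cryptography in $\mathsf{NC}^0$. \emph{SIAM J. Comput.}, 36(4), 2006.

\bibitem[AR23]{AR} P.~Austrin and K.~Risse. Sum-of-squares lower bounds for the minimum circuit size problem. In \emph{CCC}, 2023.

\bibitem[BBH$^+$12]{BBHKSZ} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.

\bibitem[BCK$^+$22]{BCKRS} E.~Binnendyk, M.~Carmosino, A.~Kolokolova, R.~Ramyaa, and M.~Sabin. Learning with distributional inverters. In \emph{ALT}, 2022.

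\bibitem[BDF$^+$22]{BDFIKS} A.~Bogdanov, K.~Dinesh, Y.~Filmus, Y.~Ishai, A.~Kaplan, and A.~Srinivasan. Bounded indistinguishability for simple sources. In \emph{ITCS}, 2022.

\bibitem[BM16]{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

\bibitem[BOW10]{BOW} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.

\bibitem[Bra10]{Bra} M.~Braverman. Polylogarithmic independence fools $\ac$ circuits. \emph{J. ACM}, 57(5), 2010.

\bibitem[BS14]{BS} B.~Barak and D.~Steurer. Sum-of-squares proofs and the quest toward optimal algorithms. In \emph{Proceedings of the ICM}, 2014.

\bibitem[CGMV26a]{CGMV1} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. First version of \cite{CGMV}. arXiv:2604.06109v1, 2026.

\bibitem[CGMV26b]{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

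\bibitem[CT73]{CT} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem[FJS91]{FJS} M.~Furst, J.~Jackson, and S.~Smith. Improved learning of $\ac$ functions. In \emph{COLT}, 1991.

\bibitem[FYYZ26]{FYYZ} W.~Feng, X.~Yang, Y.~Yu, and Y.~Zhang. Learning $\ac$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GNO26]{GNO} H.~Goldberg, M.~Nanashima, and I.~C.~Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

\bibitem[H\aa s86]{Has} J.~H\aa stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.

\bibitem[Kar23]{Kar} A.~Karchmer. Distributional PAC-learning from Nisan's natural proofs. ECCC TR23-085, 2023.

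\bibitem[Kha93]{Kha} M.~Kharitonov. Cryptographic hardness of distribution-specific learning. In \emph{STOC}, 1993.

\bibitem[KKMS08]{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37(6), 2008.

\bibitem[KL18]{KL} P.~Kothari and R.~Livni. Improper learning by refuting. In \emph{ITCS}, 2018.

\bibitem[KM15]{KM} V.~Kanade and E.~Mossel. MCMC learning. In \emph{COLT}, 2015.

\bibitem[KR26]{KR} G.~Karde\c{s} and B.~Rossman. On top-down and local lower bounds for $\ac$ circuits. arXiv:2609.01759, 2026.

\bibitem[LMN93]{LMN} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40(3), 1993.

\bibitem[LP17]{LP} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

\bibitem[MR05]{MR} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. In \emph{STOC}, 2005.

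\bibitem[NS94]{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem[OZ13]{OZ} R.~O'Donnell and Y.~Zhou. Approximability and proof complexity. In \emph{SODA}, 2013.

\bibitem[RS86]{RS} N.~Robertson and P.~Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms}, 7(3), 1986.

\bibitem[RV23]{RV} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.

\bibitem[Vad17]{Vad} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
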